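# Removing Yamada's Step from the Self-Adaptive Tseng–Mann Method: The Linear and Odd Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tong and Tian obtained strong convergence to a common solution of a monotone variational inequality and a fixed point problem by combining three steps: Tseng's step with an Armijo search, a Mann step and a Yamada step. We ask whether the last one is needed for unconstrained linear problems in an infinite dimensional Hilbert space, where each of the first two converges strongly by itself. We show that the search makes it necessary. For all search parameters and every sequence of Mann weights prescribed in a compact subinterval of $(0,1)$, there are linear operators and a starting point for which the remaining method converges weakly but not strongly. We then classify the rules in which the Mann weight is a function of the accepted step size. Such a rule gives strong convergence on all unconstrained linear problems if and only if the weight is proportional to the step. In that case it also does so for every symmetric feasible set, odd monotone Lipschitz operator and odd nonexpansive mapping.

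**Keywords.** Armijo search; Mann iteration; Strong convergence; Tseng extragradient method; Yamada's algorithm.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:H\to H$ be monotone and $L$-Lipschitz continuous. The variational inequality problem asks for $x^*\in C$ with
$$\langle Ax^*,x-x^*\rangle\ge 0,\quad \forall x\in C. \tag{1.1}$$
We write $VI(C,A)$ for its solution set. Given a second mapping $U:H\to H$, we look for a point of $\Omega=Fix(U)\cap VI(C,A)$.

Korpelevich's extragradient method [12] solves (1.1) with two projections per iteration. Tseng [16] needed only one:
$$y_n=P_C(x_n-\lambda_nAx_n),\qquad z_n=y_n-\lambda_n(Ay_n-Ax_n). \tag{1.2}$$
When $L$ is unknown, $\lambda_n$ is found by an Armijo search, which tries $\gamma,\gamma l,\gamma l^2,\dots$ until $\lambda_n\|Ax_n-Ay_n\|\le\mu\|x_n-y_n\|$. Tong and Tian [15] followed this step by a Mann step and by the hybrid steepest descent step of Yamada [17]:
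$$x_{n+1}=(I-\tau\alpha_nF)\big((1-\beta_n)z_n+\beta_nUz_n\big). \tag{1.3}$$
Here $F$ is strongly monotone and Lipschitz, $\tau>0$ is small, $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\{\beta_n\}\subset[a,b]\subset(0,1)$. They proved strong convergence when $\Omega\ne\emptyset$, $U$ is quasi-nonexpansive and $I-U$ is demiclosed at zero.

For nonlinear data some device like Yamada's step is needed, since Mann's iteration may converge only weakly; see Genel and Lindenstrauss [8], and [4, 10] for related examples. Linear and odd data behave better. Baillon, Bruck and Reich [1] proved strong convergence of the iterates of odd averaged mappings, and Brézis and Lions [5] treated the proximal point method for odd operators. For one linear nonexpansive mapping, Bauschke and Gao [3] allowed all Mann weights in $[a,b]$, and Bartz, Bauschke and Gao [2] recently required only $\sum\beta_n(1-\beta_n)=\infty$.

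Products of several linear operators can diverge in norm, as Paszkiewicz [13] and Kopecká and Müller [11] showed for orthogonal projections. By Sakai's theorem [14], however, such examples must leave some projection unused for arbitrarily long stretches. In (1.3) both operators act at every iteration. Moreover, whoever constructs an example controls neither parameter, because the user chooses $\beta_n$ and the algorithm computes $\lambda_n$. This suggests the following question.

*Can the Mann weights be chosen so that Yamada's step is unnecessary for linear problems?*

We answer it for two classes of weights, with $H$ infinite dimensional, $C=H$ and $U$ nonexpansive.

- No sequence $\{\beta_n\}\subset[a,b]$ fixed in advance works. Failure occurs among the operators with $\|A\|\le L$ as soon as $\gamma L>\mu$, that is, as soon as the search is able to reject a step (Theorem 3.1).
- A rule $\beta_n=\varphi(\lambda_n)$ works for all $\|A\|\le L$ exactly when $\varphi(\lambda)/\lambda$ is constant on the steps that the search can return (Theorem 3.2). Thus a constant weight works exactly when $\gamma L\le\mu$, and the only such rules that work without knowledge of $L$ are $\beta_n=c\lambda_n$.

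Sufficiency, which extends to odd data, is an adaptation of the classical argument of [1, 5]. The main contribution is necessity. We construct linear data that force the Armijo search to follow a prescribed schedule at most iterations, and we choose the schedule to be in resonance with $U$. To our knowledge, this is the first linear example in which a line search destroys a strong convergence that holds for fixed steps.

Section 2 collects the tools. Section 3 contains the algorithm, the construction and the theorems. Section 4 applies them to the parameters used in [15].

## 2. Preliminaries

The normal cone to $C$ is denoted by $N_C$. It is monotone, and $x-P_Cx\in N_C(P_Cx)$ for every $x\in H$.

**Definition 2.1.** Let $A$ be monotone and Lipschitz continuous, and let $U$ be nonexpansive. The problem $(C,A,U)$ is

(i) *odd* if $C=-C$, $A(-x)=-Ax$ and $U(-x)=-Ux$ for all $x\in H$;

(ii) *linear* if $C=H$ and $A$, $U$ are linear.

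Linear problems are odd, and $0\in\Omega$ for every odd problem.

**Lemma 2.1.** *If $B$ is a bounded linear operator with $B^*=-B$, and $\lambda>0$ satisfies $\lambda\|B\|\le\frac12$, then*
$$\|(I-\lambda B+\lambda^2B^2)x\|^2\le\|x\|^2-\tfrac34\lambda^2\|Bx\|^2,\quad\forall x\in H.$$

*Proof.* The left side equals $\|x\|^2-\lambda^2\|Bx\|^2+\lambda^4\|B^2x\|^2$. □

**Lemma 2.2.** [9] *If $X$ is a sum of $n$ independent random variables with values in $[0,1]$, then $\mathbb P(|X-\mathbb EX|\ge u)\le2e^{-2u^2/n}$ for $u>0$.*

Strong and weak convergence are written $\to$ and $\rightharpoonup$. The symbol $\delta_{jk}$ is the Kronecker delta, and $i$ is the imaginary unit.

## 3. Main results

Deleting Yamada's step from (1.3) leaves the following method.

**Algorithm 3.1.**

**Step 1:** Choose $\gamma>0$, $l,\mu\in(0,1)$ and $x_0\in H$. Put $\Gamma=\{\gamma,\gamma l,\gamma l^2,\dots\}$.

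**Step 2:** Let $\lambda_n$ be the largest element of $\Gamma$ for which $y_n=P_C(x_n-\lambda_nAx_n)$ satisfies
$$\lambda_n\|Ax_n-Ay_n\|\le\mu\|x_n-y_n\|. \tag{3.1}$$

**Step 3:** Put
$$z_n=y_n-\lambda_n(Ay_n-Ax_n),\qquad x_{n+1}=(1-\beta_n)z_n+\beta_nUz_n.$$
Increase $n$ by one and go to Step 2.

We consider two kinds of weights:

**(W1)** $\{\beta_n\}\subset[a,b]\subset(0,1)$ is fixed in advance;

**(W2)** $\beta_n=\varphi(\lambda_n)$ for a fixed function $\varphi:\Gamma\to(0,1)$.

The first lemma restates [15, Lemma 3.1].

**Lemma 3.1.** *If $A$ is $L$-Lipschitz, then every $\lambda_n$ belongs to the finite set*
$$\Gamma_L=\{\gamma\}\cup\{\lambda\in\Gamma:\lambda L>\mu l\}.$$

*Proof.* Every trial step $\lambda\le\mu/L$ is accepted. If $\lambda_n<\gamma$, then $\lambda_n/l$ was rejected, so $\lambda_nL>\mu l$. □

In particular, the weights stay in some $[a,b]\subset(0,1)$ under (W2) as well.

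**Lemma 3.2.** *For an odd problem, $\{\|x_n\|\}$ is nonincreasing and $x_n-Ux_n\to0$. If also $\sum(\beta_n-c\lambda_n)^2<\infty$ for some $c>0$, then $\{x_n\}$ converges strongly to a point of $\Omega$.*

*Proof.* Put $v_n=(x_n-z_n)/\lambda_n$ and $w_n=z_n-Uz_n$. Then $v_n\in(A+N_C)y_n$, so $\langle v_n,y_n\rangle\ge0$. From $\|Uz_n\|\le\|z_n\|$ we get $\|w_n\|^2\le2\langle w_n,z_n\rangle$. By (3.1), $\|z_n-y_n\|\le\mu\|x_n-y_n\|$. Therefore
$$\begin{aligned}
\|z_n\|^2&\le\|x_n\|^2-2\lambda_n\langle v_n,y_n\rangle-(1-\mu^2)\|x_n-y_n\|^2,\\
\|x_{n+1}\|^2&\le\|z_n\|^2-2\beta_n(1-\beta_n)\langle w_n,z_n\rangle.
\end{aligned}$$
Hence $\|x_n\|$ decreases to some $d\ge0$, and
$$p_n=\langle v_n,y_n\rangle+\|x_n-y_n\|^2+\langle w_n,z_n\rangle$$
is summable. The vectors $v_n$, $w_n$, $x_n-y_n$, $x_n-z_n$ and $x_{n+1}-x_n$ are $O(\sqrt{p_n})$. In particular $x_n-Ux_n\to0$.

Since $A+N_C$ is monotone and odd, $\langle v_n\pm v_m,y_n\pm y_m\rangle\ge0$. Thus
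$$|\langle v_n,y_m\rangle+\langle v_m,y_n\rangle|\le p_n+p_m.$$
The same holds for $w,z$ in place of $v,y$, because $I-U$ is monotone and odd. It follows that
$$\langle v_n+cw_n,x_m\rangle+\langle v_m+cw_m,x_n\rangle=O(p_n+p_m). \tag{3.2}$$

Let $x(t)$ be the piecewise affine curve that equals $x_n$ at $t=\lambda_0+\dots+\lambda_{n-1}$. On its $n$th piece, put $p(t)=p_n+(\beta_n-c\lambda_n)^2$. Then $p$ is integrable, and on that piece
$$x'(t)=-(v_n+cw_n)+O(p(t)),\qquad x(t)=x_n+O(\sqrt{p_n}).$$
By (3.2), uniformly in $h\ge0$ and for almost every $t$,
$$\frac{d}{dt}\langle x(t),x(t+h)\rangle=O\big(p(t)+p(t+h)\big).$$
For fixed $h$ we have $x(t+h)-x(t)\to0$, so this inner product tends to $d^2$. Integration gives
$$\langle x(t),x(t+h)\rangle=d^2+O\Big(\int_t^\infty p\Big)$$
uniformly in $h$. Hence $\{x_n\}$ is a Cauchy sequence. Its limit lies in $\Omega$ because $v_n\to0$, $w_n\to0$ and $A+N_C$ has a closed graph. □

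We now prepare the counterexample. Fix $L>0$ and assume:

**(★)** either (W1) holds and $\gamma L>\mu$, or (W2) holds and $\varphi(\lambda)/\lambda$ is not constant on $\Gamma_L$.

The space will have three components. In the first, a unit vector is passed along an orthonormal sequence, as in [10, 11]. Here the transfer is caused by resonance, an idea familiar from quantum control [6]. The other two components are shift spaces, called tapes, whose initial contents make the search produce the resonant steps. The first component also enters (3.1) and can overrule the tapes, so the two effects must be estimated together.

*Normalization.* Under (W1), put $\lambda'=\gamma$. Under (W2), choose $\lambda',l\lambda'\in\Gamma_L$ at which $\varphi(\lambda)/\lambda$ takes different values. In both cases $\lambda'L>\mu$. Multiplying $A$ by $\lambda'$ and dividing all steps by $\lambda'$ does not change the iterates. We may therefore assume
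$$\lambda'=1\in\Gamma,\qquad L>\mu.$$
Fix numbers
$$\mu l<\kappa_1<\mu<\kappa_2\le\min\{1,\mu/l,L\}.$$
Our operator will have norm $\kappa_2$. Its steps will thus lie in $\Gamma\cap[l,\gamma]$, and its weights in an interval $[a,b]\subset(0,1)$ known beforehand.

We measure time by $s_n=\beta_0+\dots+\beta_{n-1}$. For $\lambda\in\Gamma\cap[l,\gamma]$ define
$$r(s,\lambda)=\begin{cases}\lambda/\beta_n\ \text{ for } s\in[s_n,s_{n+1}),&\text{under (W1)},\\ \lambda/\varphi(\lambda),&\text{under (W2)}.\end{cases}$$
This bounded function does not depend on $A$, $U$ or $x_0$, and
$$\lambda_n=\int_{s_n}^{s_{n+1}}r(s,\lambda_n)\,ds. \tag{3.3}$$
The difference $r(s,1)-r(s,l)$ has constant sign, and its modulus is at least $2c_0$ for some $c_0>0$.

*Scales.* Put $\varepsilon=10^{-3}$, $q=(1+\varepsilon)^{1/3}$ and $T_k=T^{q^k}$ for $k\ge0$, where $T$ is large. Then
$$T_k^{1-\varepsilon}\le T_j\le T_k^{1+\varepsilon}\quad\text{if }|j-k|\le3.$$
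From now on, $K$ and the constants in $O(\cdot)$ depend only on $\gamma,l,\mu,\kappa_1,\kappa_2,a,b,c_0$. They never depend on $T$, $k$ or $n$. We increase $T$ finitely many times, so that each estimate below holds for all $k$ at once.

Let $S_1=0$ and $S_{k+1}=S_k+T_k$, so that $S_{k+1}\le2T_k$. Put $J_k=\{j\ge1:k-2\le j\le k\}$.

**Lemma 3.3.** *There are frequencies $\nu_k\in[T_k^{-0.7},2T_k^{-0.7}]$ and a schedule $\Lambda:[0,\infty)\to\{1,l\}$ such that, for every $k\ge1$:*

(i) *$[S_k,S_{k+1})$ is divided into $\lceil T_k^{0.4}\rceil$ equal intervals, called blocks, on each of which $\Lambda$ is constant;*

(ii) *for $j\in J_k$ and $S\in[S_k,S_{k+1}]$,*
$$\Big|\int_{S_k}^{S}\Big(r(s,\Lambda(s))e^{i\nu_js}-\frac{c_0}2\delta_{jk}\Big)ds\Big|\le T_k^{0.91}.$$

*Proof.* Put $\bar r(s)=\frac12(r(s,1)+r(s,l))$ and $R(S,\nu)=\int_0^S\bar r(s)e^{i\nu s}ds$. By Plancherel's theorem,
$$\int_{\mathbb R}|R(S,\nu)|^2d\nu\le KS.$$
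Sum this over the multiples $S$ of $T_j^{0.9}$ in $[0,S_{j+3}]$. As $S_{j+3}\le2T_j^{1+\varepsilon}$, the total is at most $KT_j^{1.1+2\varepsilon}$. Averaging over $[T_j^{-0.7},2T_j^{-0.7}]$, we find $\nu_j$ with
$$|R(S,\nu_j)|\le KT_j^{0.9+\varepsilon} \tag{3.4}$$
at all these multiples. Since $\bar r$ is bounded, (3.4) extends to all $S\le S_{j+3}$.

On $[S_k,S_{k+1})$ consider
$$\psi(s,\lambda)=r(s,\lambda)-\bar r(s)-c_0\cos\nu_ks.$$
It is everywhere nonnegative for one value $\lambda\in\{1,l\}$, and everywhere nonpositive for the other. Choose $\Lambda$ block by block, so that the sign of $\psi(s,\Lambda(s))$ is opposite to that of its integral from $S_k$ to the start of the block. All integrals of $\psi(s,\Lambda(s))$ starting at $S_k$ are then $O(T_k^{0.6})$. Integration by parts gives
$$\Big|\int_{S_k}^S\psi(s,\Lambda(s))e^{i\nu_js}ds\Big|\le KT_k^{0.6}(1+\nu_jT_k)\le KT_k^{0.9+\varepsilon}.$$
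Finally, $\nu_j\ge2\nu_k$ for $j<k$, so
$$\int_{S_k}^S\cos(\nu_ks)e^{i\nu_js}ds=\tfrac12\delta_{jk}(S-S_k)+O(T_k^{0.7}).$$
These two estimates and (3.4) prove (ii). □

*The data.* Let $H_0$ be complex $\ell^2$ with basis $e_1,e_2,\dots$, regarded as a real Hilbert space. Let $P_m$ be the projection onto its first $m$ coordinates, with $P_m=0$ for $m\le0$. For $\zeta\in\mathbb C$, define the complex linear operator $E_j(\zeta)$ by
$$e_j\mapsto\bar\zeta e_{j+1},\qquad e_{j+1}\mapsto-\zeta e_j,\qquad e_m\mapsto0\ \text{ otherwise}.$$
It is skew-adjoint, has norm $|\zeta|$, and depends real-linearly on $\zeta$. Put
$$g_j=\frac{\pi}{c_0T_j},\qquad \sigma_j=(T_jT_{j+1})^{-1/2},\qquad\omega_j=\sum_{m\ge j}\nu_m,$$
$$A_0=\sum_{j\ge1}g_jE_j(1),\qquad U_0=\operatorname{diag}(1-\sigma_j-i\omega_j).$$
Since $T_j^{-1-\varepsilon}\le\sigma_j\le T_j^{-1}$ and $\omega_j\le4T_j^{-0.7}$, for large $T$ we have
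$$\sigma_j^2+\omega_j^2\le\sigma_j,\qquad\gamma\sum_jg_j\le\frac\mu2. \tag{3.5}$$

Let $H=H_0\oplus\ell^2\oplus\ell^2$, where the two tapes are real sequences indexed by $0,1,2,\dots$. With $(Vt)(j)=t(j+1)$ and $Wt=(t(0),0,0,\dots)$, set
$$C=H,\qquad A=A_0\oplus\kappa_1W\oplus\kappa_2W,\qquad U=U_0\oplus V\oplus V.$$
Then $A$ is compact and monotone, with $\|A\|=\kappa_2$. The operator $U$ is nonexpansive, and $Fix(U)=\{0\}$.

Write $x_n=(\xi_n,t_n^1,t_n^2)$ and start from $\xi_0=e_1$ and
$$t_0^1(j)=\frac{\mathbf 1_{\{\Lambda(j)=1\}}}{(1+j)^{1/2+\varepsilon}},\qquad t_0^2(j)=\frac{\mathbf 1_{\{\Lambda(j)=l\}}}{(1+j)^{1/2+\varepsilon}}.$$
A trial step $\lambda$ is accepted exactly when $\lambda\|A^2x_n\|\le\mu\|Ax_n\|$, and
$$x_{n+1}=\big((1-\beta_n)I+\beta_nU\big)(I-\lambda_nA+\lambda_n^2A^2)x_n.$$
Lemma 2.1 and (3.5) give $\|\xi_n\|\le1$.

All sequences below refer to this run. Let $n_k=\min\{n:s_n\ge S_k\}$. Then
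$$|s_{n_{k+1}}-s_{n_k}-T_k|<1,\qquad T_k-1\le n_{k+1}-n_k\le n_{k+1}\le KT_k.$$
For fixed $k$, $j\in J_k$ and $n_k\le n\le n_{k+1}$, put
$$\Delta_{j,n}=\sum_{m=n_k}^{n-1}\Big(\lambda_me^{i\nu_js_m}-\frac{c_0}2\delta_{jk}\beta_m\Big).$$
The next lemma says that the search follows the schedule closely while $A_0\xi_n$ is small.

**Lemma 3.4.** *For $j\in J_k$ and $n_k\le N<n_{k+1}$,*
$$|\Delta_{j,N+1}|\le KT_k^{0.91}+KT_k^{1+4\varepsilon}\sum_{n=n_k}^N\|A_0\xi_n\|^2.$$

*Proof.* Put $h_n^\iota=t_n^\iota(0)$ for $\iota=1,2$. The trial step $\lambda$ is accepted exactly when
$$\sum_{\iota=1}^2\kappa_\iota^2(\lambda^2\kappa_\iota^2-\mu^2)(h_n^\iota)^2+\big[\lambda^2\|A_0^2\xi_n\|^2-\mu^2\|A_0\xi_n\|^2\big]\le0. \tag{3.6}$$
The bracket lies in $[-\|A_0\xi_n\|^2,0]$. The two coefficients in the sum have the following signs.

- For $\lambda>1$, that is $\lambda\ge1/l$, both are positive.
- For $\lambda=1$, the first is negative and the second is positive.
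- For $\lambda=l$, both are nonpositive, so $l$ is always accepted.

In particular, $\lambda_n>1$ implies $|h_n^\iota|\le K\|A_0\xi_n\|$ for both tapes.

Fix a tape and omit $\iota$. Its entries satisfy
$$\begin{aligned}
t_{n+1}(m)&=(1-\beta_n)t_n(m)+\beta_nt_n(m+1),\qquad m\ge1,\\
h_{n+1}&=(1-\beta_n)(1-\lambda_n\kappa+\lambda_n^2\kappa^2)h_n+\beta_nt_n(1).
\end{aligned}$$
The factor $1-\lambda_n\kappa+\lambda_n^2\kappa^2$ lies in $(0,K]$, and it is at most $1$ when $\lambda_n\le1$. Thus all entries are nonnegative, and in every case
$$a\,t_n(1)\le h_{n+1}\le(1-\beta_n)h_n+\beta_nt_n(1)+K\|A_0\xi_n\|.$$

As in [7], we represent Mann averages by Bernoulli sums. Let $X_n$ be a sum of independent Bernoulli variables whose means are the numbers $\beta_0,\dots,\beta_{n-1}$ of our deterministic run. Induction gives $t_n(m)=\mathbb E\,t_0(m+X_n)$ for $m\ge1$, and hence, for $n\ge1$,
$$a\,\mathbb E\,t_0(1+X_{n-1})\le h_n\le\mathbb E\,t_0(X_n)+K\sum_{m<n}(1-a)^{n-m}\|A_0\xi_m\|. \tag{3.7}$$

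Put $d_n=\sum_{m=n_k}^n(1-a)^{n-m}\|A_0\xi_m\|$. Call $n\in[n_k,N]$ *regular* if

(a) the interval $I_n=[s_n-T_k^{1/2+\varepsilon},s_n+T_k^{1/2+\varepsilon}]$ lies in one block, and

(b) $d_n\le T_k^{-1/2-2\varepsilon}$.

Let $n$ be regular. By (a), $n-n_k\ge T_k^{1/2}$, so the terms with $m<n_k$ in (3.7) contribute at most $K(1-a)^{\sqrt{T_k}}$. The means of $X_n$ and $1+X_{n-1}$ are within $1$ of $s_n$. By Lemma 2.2, each of these variables falls outside $I_n$ with probability at most $2\exp(-T_k^{2\varepsilon}/K)$. On the integers of $I_n$, the initial tape belonging to the value $\Lambda(s_n)$ is at least $(3T_k)^{-1/2-\varepsilon}$, and the other initial tape vanishes. Consequently (3.7) gives
$$h_n\ge K^{-1}T_k^{-1/2-\varepsilon}\ \text{ on the former tape},\qquad h_n\le KT_k^{-1/2-2\varepsilon}\ \text{ on the latter}.$$
Also $\|A_0\xi_n\|\le d_n\le T_k^{-1/2-2\varepsilon}$. For large $T$, the former tape therefore determines the sign in (3.6) for every trial step $\lambda\ge1$. The list of signs shows that $\lambda_n=\Lambda(s_n)$.

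Condition (a) fails for at most $KT_k^{0.9+\varepsilon}$ indices. By Young's convolution inequality, the number of indices for which (b) fails is at most
$$T_k^{1+4\varepsilon}\sum_{n=n_k}^Nd_n^2\le a^{-2}T_k^{1+4\varepsilon}\sum_{n=n_k}^N\|A_0\xi_n\|^2.$$

For regular $n$, (3.3) shows that the $n$th term of $\Delta_{j,N+1}$ differs by $O(\nu_j)$ from the integral over $[s_n,s_{n+1}]$ of the integrand in Lemma 3.3(ii). For any other $n$ the difference is $O(1)$. Moving the endpoints $s_{n_k}$ and $s_{N+1}$ to $S_k$ and $\min\{s_{N+1},S_{k+1}\}$ costs $O(1)$. Since $T_k\nu_j\le KT_k^{0.3+\varepsilon}$, Lemma 3.3(ii) completes the proof. □

Conversely, small discrepancies keep $A_0\xi_n$ small and move the $k$th coordinate into the next one.

**Lemma 3.5.** *Let $n_k\le N\le n_{k+1}$. Assume that*
$$\|P_{k-2}\xi_{n_k}\|\le T_{k-1}^{-0.04} \tag{3.8}$$
*and that $|\Delta_{j,n}|\le T_k^{0.95}$ for $j\in J_k$ and $n_k\le n\le N$. Then*

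(i) $\sum_{n=n_k}^N\|A_0\xi_n\|^2\le T_k^{-0.07}$.

*If $N=n_{k+1}$, then also*

(ii) $\|P_{k-1}\xi_N\|\le T_k^{-0.04}$;

(iii) $|\xi_N(k+1)|\ge|\xi_{n_k}(k)|-T_k^{-0.04}-K(T_k/T_{k+1})^{1/2}$.

*Proof.* Put $\eta_n(j)=e^{i\omega_js_n}\xi_n(j)$. Then $\eta_{n+1}=M_n\eta_n$, where
$$M_n=D_n(I-\lambda_nB_n+\lambda_n^2B_n^2),\qquad B_n=\sum_{j\ge1}g_jE_j(e^{i\nu_js_n}),$$
and $D_n$ is diagonal with entries $D_n(j)=e^{i\beta_n\omega_j}(1-\beta_n\sigma_j-i\beta_n\omega_j)$. We have $\|A_0\xi_n\|=\|B_n\eta_n\|$. By (3.5),
$$|D_n(j)|^2\le1-a\sigma_j,\qquad|D_n(j)-1|\le2\sigma_j. \tag{3.9}$$

Separate the terms with $j\in J_k$ by putting
$$Y_n=\sum_{j\in J_k}g_jE_j(e^{i\nu_js_n}),\qquad\tilde B_n=B_n-Y_n,\qquad\tilde M_n=D_n(I-\lambda_n\tilde B_n+\lambda_n^2\tilde B_n^2).$$
Both $\tilde B_n$ and $\tilde M_n$ commute with $P_{k-2}$ and $P_{k-1}$.

Let $\Pi=P_{k+1}-P_{k-3}$ and $\theta=T_k^{-1+\varepsilon}$. We have $g_j,\sigma_j=O(\theta)$ for $j\ge k-3$. So multiplying any of $B_n$, $\tilde B_n$, $D_n-I$, $M_n-I$, $\tilde M_n-I$ by $\Pi$, on either side, gives an operator of norm $O(\theta)$. As $Y_n=\Pi Y_n\Pi=O(\theta)$,
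$$M_n-\tilde M_n=D_n\big(-\lambda_nY_n+\lambda_n^2(B_nY_n+Y_n\tilde B_n)\big)=-\lambda_nY_n+O(\theta^2).$$

Next define
$$Z_n=\sum_{j\in J_k}g_jE_j(\Delta_{j,n}),\qquad G=\frac{\pi}{2T_k}E_k(1),\qquad u_n=(I+Z_n)\eta_n.$$
Then $Z_{n_k}=0$ and $Z_{n+1}-Z_n=\lambda_nY_n-\beta_nG$. For $n\le N$ we have $Z_n=\Pi Z_n\Pi=O(\theta T_k^{0.95})$. For $n_k\le n<N$, direct expansion gives
$$u_{n+1}=(\tilde M_n-\beta_nG)u_n+f_n, \tag{3.10}$$
where
$$f_n=\big[(M_n-\tilde M_n+\lambda_nY_n)+Z_{n+1}(M_n-I)-(\tilde M_n-I)Z_n+\beta_nGZ_n\big]\eta_n.$$
Thus $f_n=O(\theta^2T_k^{0.95})$. With $\rho=T_k^{-0.05+2\varepsilon}$ we obtain
$$\sum_{n=n_k}^{N-1}\|f_n\|\le K\rho,\qquad\|u_n-\eta_n\|\le K\rho. \tag{3.11}$$

(i) Let $P=P_{k-2}$. Since $PG=0$, (3.10) gives $Pu_{n+1}=\tilde M_nPu_n+Pf_n$. Hence $Pu_n$ is a sum of solutions of $v_{n+1}=\tilde M_nv_n$. One of them starts from $P\eta_{n_k}$ at time $n_k$, and the others start from $Pf_m$ at time $m+1$. By Lemma 2.1, for each of them $\sum_n\|\tilde B_nv_n\|^2$ is at most $4/(3l^2)$ times the squared norm of its initial vector. Minkowski's inequality, (3.8) and (3.11) give
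$$\Big(\sum_{n=n_k}^N\|\tilde B_nPu_n\|^2\Big)^{1/2}\le K(T_{k-1}^{-0.04}+\rho).$$
Moreover,
$$B_n\eta_n-\tilde B_nPu_n=\big(Y_n+\tilde B_n(I-P)-P\tilde B_nZ_n\big)\eta_n=O(\theta).$$
The sum in (i) is therefore at most $K(T_{k-1}^{-0.08}+\rho^2+T_k\theta^2)\le T_k^{-0.07}$.

(ii) We may assume $k\ge2$. We have $P_{k-1}G=0$. Lemma 2.1 and (3.9) give $\|\tilde M_nP_{k-1}\|^2\le1-a\sigma_{k-1}$. By (3.10) and (3.11),
$$\|P_{k-1}\xi_N\|\le\exp\big(-\tfrac a2\sigma_{k-1}(T_k-1)\big)+K\rho.$$
This is at most $T_k^{-0.04}$, because $\sigma_{k-1}T_k=T_k^{(1-1/q)/2}$ is a fixed positive power of $T_k$.

(iii) Let $\Pi'=P_{k+1}-P_{k-1}$. Then $\|\Pi'(\tilde M_n-I)\|\le K(\sigma_k+g_{k+1})\le K\sigma_k$ and $\|G\|^2\le K\sigma_k$. So (3.10) gives
$$\Pi'u_{n+1}=e^{-\beta_nG}\Pi'u_n+O(\sigma_k)+\Pi'f_n.$$
The exponentials are isometries, and $|s_N-s_{n_k}-T_k|<1$. Hence
$$\Pi'\eta_N=e^{-T_kG}\Pi'\eta_{n_k}+O(T_k\sigma_k+\rho).$$
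The operator $e^{-T_kG}$ maps $e_k$ to $-e_{k+1}$ and $e_{k+1}$ to $e_k$. As $T_k\sigma_k=(T_k/T_{k+1})^{1/2}$, (iii) follows. □

**Theorem 3.1.** *Let $H$ be infinite dimensional, $\gamma,L>0$ and $l,\mu\in(0,1)$. Suppose that either*

(a) *$\{\beta_n\}\subset[a,b]\subset(0,1)$ is any prescribed sequence and $\gamma L>\mu$, or*

(b) *$\beta_n=\varphi(\lambda_n)$, where $\varphi:\Gamma\to(0,1)$ and $\varphi(\lambda)/\lambda$ is not constant on $\Gamma_L$.*

*Then there are a linear problem, with $A$ compact, $\|A\|\le L$ and $\Omega=\{0\}$, and a point $x_0$ such that Algorithm 3.1 satisfies*
$$x_n\rightharpoonup0\qquad\text{and}\qquad\|x_n\|\ge\tfrac12\quad\text{for all }n.$$

*Proof.* The hypothesis is (★), so we may use the data constructed above. Their space is separable and embeds isometrically in the given $H$. On the orthogonal complement we put $A=U=0$.

We prove (3.8) for all $k$ by induction. It is trivial for $k=1$. Assume it for some $k$. We claim that $|\Delta_{j,n}|\le T_k^{0.95}$ for all $j\in J_k$ and $n_k\le n\le n_{k+1}$. This holds at $n=n_k$. If it holds up to some $N<n_{k+1}$, then Lemma 3.5(i) and Lemma 3.4 give
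$$|\Delta_{j,N+1}|\le KT_k^{0.91}+KT_k^{0.934}\le T_k^{0.95}.$$
The claim follows. Lemma 3.5(ii) now gives (3.8) for $k+1$.

Thus Lemma 3.5(iii) applies for every $k$. Since $\xi_0=e_1$,
$$|\xi_{n_k}(k)|\ge1-\sum_{m\ge1}\big(T_m^{-0.04}+KT_m^{-(q-1)/2}\big)\ge\tfrac12$$
when $T$ is large. By Lemma 3.2, $\|x_n\|$ is nonincreasing, so $\|x_n\|\ge\frac12$ for all $n$. The same lemma gives $(I-U)x_n\to0$. As $U$ is linear and bounded, every weak cluster point belongs to $Fix(U)=\{0\}$. Hence $x_n\rightharpoonup0$. □

**Theorem 3.2.** *Let $H$ be infinite dimensional, $L>0$ and $\beta_n=\varphi(\lambda_n)$ with $\varphi:\Gamma\to(0,1)$. The following are equivalent.*

(i) *Algorithm 3.1 converges strongly from every starting point, for every linear problem with $\|A\|\le L$.*

(ii) *It converges strongly to a point of $\Omega$ from every starting point, for every odd problem with $L$-Lipschitz $A$.*

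(iii) *$\varphi(\lambda)/\lambda$ is constant on $\Gamma_L$.*

*In particular, a constant weight has these properties if and only if $\gamma L\le\mu$. A rule $\varphi$ has them for every $L$ if and only if $\varphi(\lambda)=c\lambda$ with $0<c<1/\gamma$.*

*Proof.* Lemmas 3.1 and 3.2 show that (iii) implies (ii). Linear problems are odd, so (ii) implies (i). Theorem 3.1(b) shows that (i) implies (iii). Finally, $\Gamma_L=\{\gamma\}$ exactly when $\gamma L\le\mu$, and $\bigcup_L\Gamma_L=\Gamma$. □

**Remark 3.1.** (i) Neither part of Algorithm 3.1 fails by itself on linear problems. For the Mann step this is [3]. For Tseng's step with the Armijo search, take $U=I$ in Lemma 3.2; the weights then have no effect and may be chosen as $c\lambda_n$.

(ii) The proof of Lemma 3.2 uses only (3.1) and positive bounds on the steps. With a constant weight, it therefore gives strong convergence on odd problems for every fixed step $\lambda\in(0,1/L)$. It does the same for a search resumed from $\lambda_{n-1}$, whose steps are eventually constant. For constant weights, the failure is thus caused by restarting the search from $\gamma$.

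(iii) For $C=H$, the step (1.2) coincides with Korpelevich's step. Theorem 3.1 therefore also holds for the extragradient version of Algorithm 3.1.

(iv) The operators in Theorem 3.1 depend on the weight rule, and the starting point is specially chosen. We make no claim about typical starting points. Nor do we classify rules that depend on both $n$ and $\lambda_n$.

## 4. The example

We apply the results to the parameters of the experiment in [15]. The effect is infinite dimensional, so we derive the behaviour exactly instead of computing it.

**Example 4.1.** Start the iteration at $n=1$, and take
$$\gamma=1,\quad l=0.5,\quad\mu=0.4,\quad\alpha_n=\frac1{n+1},\quad\beta_n=\frac n{2n+1},\quad\tau=0.5,\quad F=\tfrac12I.$$
Consider a linear problem with $\Omega=\{0\}$ in $H=L^2([0,1])$. Let $\{x_n\}$ be generated by Algorithm 3.1 and $\{\hat x_n\}$ by the full method (1.3), from the same point. The test (3.1) is unchanged when the iterate is multiplied by a positive number. Hence both methods select the same steps, and
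$$\hat x_n=\pi_nx_n,\qquad\pi_n=\prod_{m=1}^{n-1}\Big(1-\frac1{4(m+1)}\Big)\asymp n^{-1/4}.$$

If $\|A\|\le0.4$, then $\lambda_n=1$ and $\sum(\beta_n-\frac12)^2<\infty$, so Lemma 3.2 applies. For every bound $L>0.4$, Theorem 3.1(a) applies instead. If the weights are replaced by $\beta_n=\lambda_n/2$, then Theorem 3.2 applies whatever the norm of $A$. The three cases are shown in the table.

| $\beta_n$ | Linear problems with $\Omega=\{0\}$ | Without Yamada's step | $\Vert\hat x_n\Vert$ |
|---|---|---|---|
| $n/(2n+1)$ | all with $\Vert A\Vert\le0.4$, any start | $x_n\to0$ | $o(n^{-1/4})$ |
| $n/(2n+1)$ | for each $L>0.4$, some problem with $\Vert A\Vert\le L$ and some start | $x_n\rightharpoonup0$, $\Vert x_n\Vert\ge\frac12$ | $\asymp n^{-1/4}$ |
| $\lambda_n/2$ | all, any start | $x_n\to0$ | $o(n^{-1/4})$ |

In the second row, the norm convergence of (1.3) comes entirely from the scalar factor $\pi_n$ supplied by Yamada's step.
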